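\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\MMSE}{\mathsf{MMSE}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Mutual Information and MMSE in Community Detection\\ from Compressed Weak Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider community detection when several networks on the same nodes are compressed separately and sent to a decoder, which may hold covariates and networks of its own. We assume that each compressed network has diverging degree $n^{o(1)}$ and is weak, in the sense that its state evolution is a contraction. For two equal communities, this means exactly that the network is below the Kesten--Stigum threshold. We prove that any message that uses a fraction $\beta$ of the bits of a network is dominated, in the presence of arbitrary side information, by a possibly non-uniform sample of a fraction $\beta$ of the node pairs. This gives a variational formula for the smallest asymptotic mean-squared error at any given rates, which is exact for generic Gaussian covariate strength. For two equal communities, no covariates and a common rate $\beta\le1$, the threshold for weak recovery is $\sqrt{\beta}\sum_\ell R_\ell^2=1$, where $R_\ell^2<1$ is the signal-to-noise ratio of network $\ell$.
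\end{abstract}

\section{Introduction}

One population is often described by several networks, each collected by a different party. Mayya and Reeves \cite{MR} modeled this with stochastic block models (SBMs) that share their node labels. They bounded the combined information in the networks and the covariates by a low-dimensional formula, and later work identified the exact limit \cite{Reeves,CMX}. These formulas show that networks that are useless one at a time can reveal the communities together. They presuppose that all of the networks have been gathered in one place. We ask how much of each network must be sent, and in what form.

A network with $n$ nodes and average degree $d=n^{o(1)}$ takes about $\frac{nd}{2}\log n$ nats to describe. We let its holder send one message whose length is a fraction $\beta$ of this amount. The message may be any function of the network, such as a hash, a list of eigenvectors or posterior samples, or a carefully selected subgraph. For compressed networks that have diverging degree and are weak (Assumptions~\ref{as:deg} and~\ref{as:weak}), we obtain:
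\begin{enumerate}
\item a structure theorem, by which every message can be enlarged to one that is asymptotically equivalent to a sample of at most a fraction $\beta$ of the node pairs;
\item the exact trade-off between the rates and the mean-squared error, for generic Gaussian covariate strength; and
\item the threshold rates for weak recovery of two equal communities.
\end{enumerate}
The model and earlier work are described in Section~\ref{sec:model}. The general results are stated in Section~\ref{sec:results}, and Section~\ref{sec:two} treats two communities. The proofs follow the conclusion.

\textit{Notation}: Logarithms are natural and $\succeq$ is the positive semi-definite order. A graph is identified with its edge set and with its adjacency matrix. For an $n\times n$ matrix $N$ we write $N(U,U')=\sum_{i\in U,j\in U'}N_{ij}$, and $\|N\|_\square=\max_{U,U'}|N(U,U')|$ is the cut norm. Sums over $e$ run over unordered pairs of distinct nodes. Constants $C$ depend only on the fixed model parameters and on their subscripts.

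\section{Problem Formulation and Related Work}\label{sec:model}

\subsection{Node labels and covariate information}

The labels $X=(X_1,\dots,X_n)$ are i.i.d.\ and take the values $\mu_1,\dots,\mu_k\in\mathbb R^{k-1}$ with positive probabilities $p=(p_1,\dots,p_k)$. As in \cite{RMV,MR}, the values are chosen so that $\E X_1=0$ and $\E X_1X_1^T=I$.

Each node has two covariates, generated independently given the labels. The first, $Y_i$, is the output of a fixed channel with input $X_i$ and a finite output alphabet; partially revealed labels are an example. The second is $\tilde Y_i=S^{1/2}X_i+N_i$, where $S\succeq0$ and $N_i$ is standard Gaussian. We define
\[
\cI(S)=I(X_1;Y_1,\tilde Y_1),\qquad \cI_0(S)=I(X_1;\tilde Y_1),\qquad M_0(S)=\E\Cov(X_1\mid\tilde Y_1).
\]
The matrix I-MMSE relation \cite{RPD} gives $\nabla\cI_0=\frac12M_0$. The same reference shows that the derivative of $M_0$ in the direction $\Delta$ is
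\begin{equation}\label{eq:dM}
-\E\big[\Cov(X_1\mid\tilde Y_1)\,\Delta\,\Cov(X_1\mid\tilde Y_1)\big].
\end{equation}
In particular, $M_0$ is Lipschitz.

\subsection{Compressed networks}

Given $X$, the networks $G_1,\dots,G_L$ have independent entries
\[
G^\ell_{ij}\sim\mathrm{Ber}\Big(\frac{d_\ell}{n}+\frac{\sqrt{d_\ell(1-d_\ell/n)}}{n}\,X_i^TR_\ell X_j\Big),\qquad i<j.
\]
The symmetric matrices $R_\ell$ are fixed, and all parameters are known.

A \emph{message of rate} $\beta_\ell\in[0,\infty)$ is a function $T_\ell$ of $G_\ell$ that takes at most $\exp(\beta_\ell\frac{nd_\ell}{2}\log n)$ values. We also allow $\beta_\ell=\infty$, which means that the decoder holds the network and $T_\ell=G_\ell$. A network is called \emph{compressed} if $\beta_\ell<\infty$. No computational limits are placed on the encoders or on the decoder.

\subsection{Performance metric}

The MMSE matrix of an observation $O$ is $\MMSE(X\mid O)=\frac1n\sum_i\E\Cov(X_i\mid O)$. We fix a weight matrix $A\succ0$ and study
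\[
D_n(\beta,S)=\min_{T_1,\dots,T_L}\tr\big(A\,\MMSE(X\mid T_1,\dots,T_L,Y,\tilde Y)\big),
\]
where the minimum is over messages with rates $\beta=(\beta_1,\dots,\beta_L)$. Private or shared randomness does not lower this minimum.

\subsection{Relation to prior work}

Without compression, the limiting mutual information was studied in \cite{DAM,RMV,MR} and determined for general interactions in \cite{Reeves,CMX}. Results for contextual and multi-view models include \cite{MN,YLS,GHL}. Low-rank models in which the noise level varies between entries are treated in \cite{BR,GKKZ}. In those papers the profile of noise levels is given. Here it arises from an arbitrary encoder.

Our problem is a CEO problem \cite{BZV} with side information at the decoder \cite{WZ}. The single-letter theory does not apply, because each label affects $n-1$ entries of each network. Work on compressing SBMs, such as \cite{Abbe,WVCB}, aims to reproduce the edges. Communication and memory lower bounds for planted problems appear in \cite{DH,GHPS}; they concern the order of magnitude of the resources. We do not know of an earlier result that gives the exact trade-off between rate and label error for a block model, or the leading constant in the cost of weak recovery.

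The proof uses several known ideas. Splitting the information in a message into revealed coordinates and a harmless remainder is in the spirit of lifting theorems in communication complexity \cite{GLMWZ}. We also use the comparison between SBMs and trees \cite{MNS}, Gaussian approximation on trees of large degree \cite{Sly}, an area argument \cite{MMRU}, the pinning lemma \cite{Mon}, and channel universality \cite{DAM,RMV}.

\section{Formulas for Mutual Information and MMSE}\label{sec:results}

\subsection{Every message is dominated by a sample of node pairs}

We let $n\to\infty$ under two assumptions.

\begin{assumption}[Degrees]\label{as:deg}
For every network, $d_\ell\to\infty$ and $n-d_\ell\to\infty$. For every compressed network, $d_\ell=n^{o(1)}$.
\end{assumption}

\begin{assumption}[Weak networks]\label{as:weak}
For every compressed network there are a norm on symmetric matrices and a constant $\gamma\in(0,1)$ such that
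\[
\|R_\ell(M_0(S)-M_0(S'))R_\ell\|\le\gamma\|S-S'\|\qquad\text{for all }S,S'\succeq0.
\]
\end{assumption}

By \eqref{eq:dM}, Assumption~\ref{as:weak} holds with the Frobenius norm if $\|R_\ell\|_{\rm op}\max_a|\mu_a|^2<1$. For two equal communities it holds if and only if $R_\ell^2<1$. The assumption concerns one network at a time, so the combined signal may be arbitrarily strong. It does not restrict the networks held by the decoder, and $R_\ell$ need not be definite.

For a network with parameter $R$ and a symmetric matrix $W\in[0,1]^{n\times n}$, define
\[
Z^W_{ij}=\sqrt{W_{ij}/n}\;X_i^TRX_j+\xi_{ij},\qquad i<j,
\]
where the $\xi_{ij}$ are fresh standard Gaussian variables. By Lemma~\ref{lem:univ} below, $Z^W$ is asymptotically equivalent to inspecting each pair $ij$ of a fresh network with probability $W_{ij}$.

\begin{theorem}\label{thm:structure}
Let $G$ be a compressed network that satisfies Assumptions~\ref{as:deg} and~\ref{as:weak}, and let $T$ be any message of rate $\beta$. Every sequence of values of $n$ has a subsequence along which the following holds. There are a random subgraph $K\subset G$, conditionally independent of $X$ given $G$, and a symmetric matrix $W\in[0,1]^{n\times n}$ determined by $K$, such that
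\[
\sum_{i,j}W_{ij}\le\beta n^2,\qquad I(X;W)=o(n),\qquad I(X;T\mid K)=o(n),
\]
and
\begin{equation}\label{eq:equiv}
\sup_V\big|I(X;T,K,V)-I(X;W,Z^W,V)\big|=o(n).
\end{equation}
The supremum is over all $V$ that are conditionally independent of $(G,K,Z^W)$ given $X$.
\end{theorem}

The side information $V$ may contain the messages of the other encoders. Hence the theorem can be applied to the networks one after another.

\subsection{The optimal error at given rates}

Let $\cW(\beta)$ be the set of \emph{profiles} $W=(W_1,\dots,W_L)$ in which each $W_\ell:[0,1]^2\to[0,1]$ is a symmetric step function on a finite partition of $[0,1]$ into intervals, with $\iint W_\ell\le\beta_\ell$. For functions $Q$ and $\Sigma$ on $[0,1]$ that have positive semi-definite values and are constant on the intervals of a common partition, define the potential
\begin{align*}
\cF_W(Q,\Sigma)&=\int\Big[\cI(\Sigma(u))+\frac12\tr\big((S-\Sigma(u))(I-Q(u))\big)\Big]\dd u\\
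&\quad+\frac14\sum_{\ell=1}^L\iint W_\ell(u,v)\Big[\tr(R_\ell^2)-\tr\big(R_\ell Q(u)R_\ell Q(v)\big)\Big]\dd u\,\dd v.
\end{align*}
Set
\[
\cI_W(S)=\inf_Q\sup_\Sigma\cF_W(Q,\Sigma),\qquad
\cD(\beta,S)=\inf_{W\in\cW(\beta)}\;2\,\frac{\dd}{\dd h}\cI_W(S+hA)\Big|_{h=0+}.
\]
The function $\cI_W$ is concave. Hence the right derivative exists, and $h\mapsto\cD(\beta,S+hA)$ is non-increasing.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:deg} and~\ref{as:weak}, for all rates $\beta$,
\begin{align}
\liminf_{n\to\infty}D_n(\beta,S)&\ge\lim_{h\downarrow0}\cD(\beta,S+hA)\qquad\text{for every }S\succeq0,\label{eq:conv}\\
\limsup_{n\to\infty}D_n(\beta,S)&\le\lim_{h\downarrow0}\cD(\beta,S-hA)\qquad\text{for every }S\succ0.\label{eq:ach}
\end{align}
Consequently $D_n(\beta,S)\to\cD(\beta,S)$ at all but countably many points of each ray $\{S_0+hA:h>0\}$ with $S_0\succeq0$. The bound \eqref{eq:ach} is achieved by encoders that list the edges lying in predetermined sets of node pairs.
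\end{theorem}

To first order, then, nothing is gained from binning or from choosing the pairs after looking at the network. The choice of profile does matter, as the next section shows.

\section{Two Communities of Equal Size}\label{sec:two}

Let the $X_i$ be uniform on $\{\pm1\}$ and suppose that there are no covariates. We say that weak recovery is \emph{possible} at rates $\beta$ if there are messages and an estimator $\hat X(T_1,\dots,T_L)\in\{\pm1\}^n$ with $\liminf\frac1n\E|\sum_iX_i\hat X_i|>0$. It is \emph{impossible} if this quantity tends to zero for all messages and estimators. Viewing each $W_\ell$ as an integral operator on $L^2[0,1]$, define
\[
\Lambda^*(\beta)=\sup_{W\in\cW(\beta)}\Big\|\sum_\ell R_\ell^2W_\ell\Big\|_{\rm op}.
\]

\begin{theorem}\label{thm:two}
Suppose that Assumption~\ref{as:deg} holds and that $R_\ell^2<1$ for every compressed network. Weak recovery is possible if $\Lambda^*(\beta)>1$ and impossible if $\Lambda^*(\beta)<1$. If all networks have the same rate $\beta\le1$, then
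\[
\Lambda^*(\beta)=\sqrt\beta\,\sum_{\ell=1}^LR_\ell^2.
\]
\end{theorem}

With a common rate, an optimal scheme has every encoder send the subgraph induced on the same $\sqrt\beta\,n$ nodes. Uniform sampling of edges gives only $\beta\sum_\ell R_\ell^2$. For ten networks with $R_\ell^2=1/2$, the threshold rate is $4\%$, whereas uniform sampling needs $20\%$.

\section{Conclusion}

For weak networks of diverging subpolynomial degree, we have shown that optimal compression for community detection reduces to the choice of a sampling profile. The error is then given by a formula involving low-dimensional Gaussian channels.

Our results do not cover bounded or polynomially growing degrees, encoders that see the covariates or exchange messages, or compressed networks that violate Assumption~\ref{as:weak}. An encoder that can estimate the labels by itself can send that estimate at rate zero, so Theorem~\ref{thm:structure} would have to be modified in that case.

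\section{Proof of Theorem~\ref{thm:structure}}

We take $K$ to be a largest subgraph that is cheap to describe given $T$. We then show that $(T,K)$ carries at most $\tr(R^2)/2d$ nats about $X$ per edge of $K$, and that a specific test function already extracts this amount from each edge. The agreement of the two bounds identifies the likelihood ratio of a typical edge. This allows an interpolation between $K$ and $Z^W$.

Write $\rho=d/n$, $\eps=\sqrt{(1-\rho)/d}$, $\eps'=\rho\eps/(1-\rho)=n^{-1+o(1)}$, and $\theta_e=X_i^TRX_j$ for $e=ij$. Then
\begin{equation}\label{eq:lik}
\P(e\in G\mid X)=\rho(1+\eps\theta_e),\qquad\P(e\notin G\mid X)=(1-\rho)(1-\eps'\theta_e).
\end{equation}
We take $n$ large throughout, so a fixed set of $m$ pairs lies in $G$ with probability at most $(2\rho)^m$. Let $G^\circ$ be the subgraph induced by the nodes of degree at most $d'=d+d^{3/4}$. It has at most $nd$ edges.

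\subsection{The subgraph and its profile}

\begin{lemma}\label{lem:K}
Along a subsequence, there are $K\subset G^\circ$, conditionally independent of $X$ given $G$, and a symmetric $W=W(K)\in[0,1]^{n\times n}$ with the following properties.
\begin{enumerate}
\item[(a)] $W$ takes at most $e^{nd}$ values, $\sum_{i,j}W_{ij}\le\beta n^2$, and $\E\|K-\rho W\|_\square=o(nd)$.
\item[(b)] For each node $o$, let $\cL_o$ be a set of at most $n^{o(1)}$ nodes that is determined by $(T,K,X)$. Fix $r\ge1$. The expected number of paths $(v_0,\dots,v_r)$ in $G^\circ$ that have $v_r\in\cL_{v_0}$ and use an edge outside $K$ is $o(nd^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi_n(\eta)$ be the supremum of $\E|K|/(nd)$ over random $K\subset G^\circ$ with $H(K\mid T)\le\eta nd\log n$. Pass to a subsequence along which $\psi_n(1/m)$ converges for every integer $m$, and let $\psi^*$ be the infimum of the limits. Letting $m$ grow slowly with $n$, we obtain $K$ with $H(K\mid T)=o(nd\log n)$ and $\E|K|/(nd)\to\psi^*$. We generate $K$ from $G$ with independent randomness. The definition of $\psi^*$, applied to $K\cup K'$, shows that
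\begin{equation}\label{eq:max}
K'\subset G^\circ\ \text{ and }\ H(K'\mid T,K)=o(nd\log n)\quad\Longrightarrow\quad\E|K'\setminus K|=o(nd).
\end{equation}

(a) By Markov's inequality applied to $-\log\P(K\mid T)$, with high probability $K$ belongs to a fixed family of $n^{(\beta/2+o(1))nd}$ graphs. A graph with $m$ edges lies in $G$ with probability at most $n^{-(1-o(1))m}$. A union bound gives $|K|\le(\beta/2+o(1))nd$ with high probability.

We use the sparse weak regularity lemma \cite{CFZ} in the following form. For every $\eta>0$ there are $m$ and $\eta'>0$ such that any nonnegative symmetric matrix $N$ with $N(U,U')\le|U||U'|+\eta'n^2$ for all $U,U'$ is within $\eta n^2$, in cut norm, of a symmetric $[0,1]$-valued matrix that is constant on the blocks of a partition of the nodes into at most $m$ classes. By Bernstein's inequality and a union bound, $G(U,U')\le\rho|U||U'|+Cn\sqrt d$ for all $U,U'$ with high probability. So the lemma applies to $K/\rho$.

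Put $m=\lfloor\log d\rfloor$. Consider the symmetric block matrices with at most $m$ classes, entries in $\{0,1/m,\dots,1\}$, and sum at most $\beta n^2$. There are at most $m^n(m+1)^{m^2}\le e^{nd}$ of them. Let $W$ be one that is closest to $K/\rho$ in cut norm. Rescaling and rounding down the matrix given by the regularity lemma shows that $\|K/\rho-W\|_\square=o(n^2)$ with high probability. This norm is always $O(n^2)$, which proves (a).

(b) Fix $0\le q<r$. For each node $a$, let $u(a)$ and $u'(a)$ be the endpoints of independent simple random walks on $G^\circ$ started at $a$, of lengths $q$ and $r-1-q$. (A walk from an isolated node stays there.) Call the pair $ab$ a \emph{candidate} if $u'(b)\in\cL_{u(a)}$ for one of its two orientations. Each node has at most $(2d)^r$ preimages under $u'$, so there are at most $n^{1+o(1)}$ candidates. Let $K'$ be the set of candidates that lie in $G^\circ$. Describing $X$, $u$, $u'$ and then a subset of the candidates gives
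\[
H(K'\mid T,K)\le n\log k+2n\log n+\log\sum_{m\le nd}\binom{n^{1+o(1)}}{m}=o(nd\log n).
\]
Hence $\E|K'\setminus K|=o(nd)$ by \eqref{eq:max}.

Given $(G,K,X)$, each path with $(v_q,v_{q+1})=(a,b)$ and $v_r\in\cL_{v_0}$ is a distinct outcome of the two walks that define $u(a)$ and $u'(b)$. This outcome has probability at least $(2d)^{1-r}$ and puts $ab$ in $K'$. So the expected number of such paths with $v_qv_{q+1}\notin K$ is at most $2(2d)^{r-1}\E|K'\setminus K|=o(nd^r)$. Summing over $q$ proves (b).
\end{proof}

\subsection{Estimates on trees}

Consider a tree with root $o$ in which every node has at most $2d$ children, and let $|j|$ be the depth of $j$. A \emph{tree measure} is a law on labelings that is proportional to $\prod_jf_j(x_j)\prod_{jl}(1+\eps x_j^TRx_l)$. The second product runs over the edges, and the node weights $f_j$ are arbitrary and positive. Let $\osc_jf(x)$ be the largest change in $f(x)$ that can be caused by changing $x_j$.

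\begin{lemma}\label{lem:cov}
Under any tree measure, for every function $f$ and every $\phi$ with $|\phi|\le1$,
\[
|\Cov(f,\phi(x_o))|\le\sum_jC^{|j|+1}d^{-|j|/2}\|\osc_jf\|_{L^{4/3}}.
\]
\end{lemma}

\begin{proof}
We use induction on the depth. Let $a^*$ be a most likely root label, put $f^*=f(a^*,\cdot)$, and let $\E_a$ be the expectation given $x_o=a$. Then
\[
|\Cov(f,\phi(x_o))|\le2\E\osc_of+2\max_a|\E_af^*-\E_{a^*}f^*|.
\]
The subtrees of the children $l=1,2,\dots$ are independent given $x_o$. The law of subtree $l$ under $\E_a$ has density $g_l(x_l)=1+O(\eps)$ with respect to its law under $\E_{a^*}$. Telescoping gives
\[
\E_af^*-\E_{a^*}f^*=\sum_l\E_{a^*}\Big[\Cov_l(f^*,g_l)\prod_{l'<l}g_{l'}\Big],
\]
where $\Cov_l$ integrates over subtree $l$ only. Apply the induction hypothesis to $\Cov_l$, with $\phi=(g_l-1)/(C\eps)$. Then apply H\"older's inequality with exponents $4$ and $4/3$, using $\E_{a^*}\prod_{l'<l}g_{l'}^4\le(1+C\eps^2)^{2d}\le C$. Since $\P(x_o=a^*)\ge1/k$, norms under $\E_{a^*}$ are at most $k$ times the unconditional norms. The constant lost at each level does not depend on the depth.
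\end{proof}

Now let each node $j$ emit an observation through its own channel. Let $\pi_j$ be the law of $x_j$, with mean $b_j$. Let $O_j$ be the observations in the subtree of $j$, and put
\[
\zeta_j=\E[x_j\mid O_j]-b_j,\qquad Q_j=\E\zeta_j\zeta_j^T,\qquad S_j=\frac1d\sum_{l\text{ child of }j}RQ_lR.
\]

\begin{lemma}\label{lem:clt}
Fix $h\ge0$ and $\alpha\in[0,1]$. Suppose that the channel at $j$ is Gaussian with matrix $hI$ and also reveals $x_j$ with probability $\alpha$. Then, uniformly over tree measures and over the other channels,
\[
\E\Cov(x_j\mid O_j)=(1-\alpha)M_0(hI+S_j)+O(\|\pi_j-p\|_1)+o(1).
\]
The same formula holds for $I-Q_j$.
\end{lemma}

\begin{proof}
For a child $l$ of $j$, expanding the edge weight gives
\[
\P(x_l\mid x_j)=\pi_l(x_l)\big[1+\eps(x_j-b_j)^TR(x_l-b_l)+O(\eps^2)\big].
\]
So the law of $O_l$ given $x_j=x$ has density $1+\eps(x-b_j)^TR\zeta_l+\eps^2\eta_l(x)$ with respect to its marginal law. Both $\zeta_l$ and $\eta_l(x)$ are bounded and have marginal mean zero.

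Given $x_j=x_0$, the $O_l$ are independent. The sum $\eps\sum_lR\zeta_l$ has mean $S_j(x_0-b_j)+o(1)$ and covariance $S_j+o(1)$. Also, $\eps^2\sum_l\eta_l(x)$ and $\eps^2\sum_lR\zeta_l\zeta_l^TR-S_j$ tend to zero in probability. Take any sequence along which $(\pi_j,b_j,S_j)\to(\pi,b,S)$. By Lindeberg's theorem, the log-likelihood of $x$ based on $(O_l)_l$ converges in law, jointly in $x$, to
\[
(x-b)^T\big(S(x_0-b)+S^{1/2}N\big)-\tfrac12(x-b)^TS(x-b),\qquad N\sim\mathcal N(0,I).
\]
Up to a term that does not depend on $x$, this is the log-likelihood of the Gaussian channel with matrix $S$. The posterior covariance is a bounded continuous function of the prior and the log-likelihood. Finally, the MMSE matrix of any channel is Lipschitz in the prior, because each of its quadratic forms is a minimum of uniformly bounded linear functions of the prior.
\end{proof}

Let $B_t(o)$ be the set of nodes at distance less than $t$ from $o$ in $G$. Call $o$ \emph{$t$-good} if the edges meeting $B=B_t(o)$ form a tree, all nodes of $B$ have degree at most $d'$, and $|\sum_{j\notin B}X_j|\le n^{2/3}$. For fixed $t$ this has probability $1-o(1)$. Indeed, a breadth-first search meets a cycle with probability $d^{O(t)}/n$ and a large degree with probability $d^{O(t)}e^{-c\sqrt d}$.

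We record two consequences of \eqref{eq:lik}, as in \cite{MNS}.
\begin{enumerate}
\item[(T1)] If $o$ is $t$-good, the law of $X_B$ given $(G,X_{B^c})$ has density $1+O(n^{-1/4})$ with respect to the tree measure with node weights $p$, conditioned on the labels at depth $t$. This is because the logarithm of the product of the non-edge factors $1-\eps'\theta_e$ that meet $B$ is at most $n^{-1/3+o(1)}$ in absolute value.
\item[(T2)] Given that the edges meeting $B$ form a specified tree with these degrees, the labels on the tree have density $1+o(1)$ with respect to the tree measure with node weights $p$. This is because each label outside the tree integrates out to a factor $1+O(|B|^2\eps'^2)$, and there are only $n^{o(1)}$ non-edges inside the tree. All marginals of this tree measure equal $p$.
\end{enumerate}

\begin{lemma}\label{lem:nonrec}
Let $\Gamma$ contain each node independently with probability $\alpha$. For fixed $t$ and $\alpha$,
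\[
\limsup_{n\to\infty}\E\big\|\P(X_o\in\cdot\mid G,X_{B_t(o)^c},\Gamma,X_\Gamma)-p\big\|_1\le C\sqrt{\gamma^t+\alpha}.
\]
\end{lemma}

\begin{proof}
By (T1) and (T2) we may work on the tree, with the labels at depth $t$ and in $\Gamma$ observed. Since $M_0(0)=I$, Lemma~\ref{lem:clt} and Assumption~\ref{as:weak} give $\|S_j\|\le\gamma\max_l\|S_l\|+C\alpha+o(1)$ for $|j|\le t-2$, where $l$ runs over the children of $j$. Hence $\|Q_o\|\le C(\gamma^t+\alpha)+o(1)$. The points $\mu_a$ are affinely independent, so a law on them is an affine function of its mean. The claim follows by Cauchy--Schwarz.
\end{proof}

\subsection{Upper bound on the information in the message}

\begin{lemma}\label{lem:upper}
$I(X;T,K)\le\dfrac{\E|K|}{2d}\tr(R^2)+o(n)$.
\end{lemma}

\begin{proof}
Fix $h>0$ and let $\tilde Y_i=\sqrt hX_i+N_i$ be a fresh Gaussian observation. The equations
\[
S_i^*=\frac1d\sum_{j:\,ij\in K}R(I-U_j)R,\qquad U_i=M_0(hI+S_i^*)
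\]
define a contraction in $\max_i\|S_i^*\|$, with constant $\gamma d'/d<1$. So they have a unique solution. It is Lipschitz in $h$, and $S^*=0$ at $h=0$. We first show that
\begin{equation}\label{eq:mmselb}
\tr\MMSE(X\mid T,K,\tilde Y)\ge\frac1n\sum_i\E\tr U_i-o(1).
\end{equation}

\emph{Step 1: only observations that are close in $K$ matter.} Fix $t$. For a node $o$, let $B=B_{2t}(o)$, and let $B'\subset B$ be the set of nodes at distance less than $2t$ from $o$ in $K$. Put
\[
\hat X_o=\E[X_o\mid T,K,\tilde Y],\qquad f_o(x)=\E[\hat X_o\mid T,K,\tilde Y_{B'},X=x],\qquad\cH_o=\sigma(G,K,X_{B^c},\tilde Y_{B'}).
\]
The function $f_o$ is determined by $(T,K,\tilde Y_{B'})$ and does not depend on $x_{B'}$. By Jensen's inequality,
\begin{equation}\label{eq:split}
\E|X_o-\hat X_o|^2\ge\E|X_o-f_o(X)|^2\ge\E\tr\Cov(X_o\mid\cH_o)-2\E\big|\tr\Cov(X_o,f_o(X)\mid\cH_o)\big|.
\end{equation}

Changing $x_j$, for $j\notin B'$, multiplies the law of $\tilde Y_j$ by a likelihood ratio with mean one and variance at most $C_h$. These ratios are independent for different $j$, and $\hat X_o$ is bounded. Bessel's inequality therefore gives
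\begin{equation}\label{eq:bessel}
\sum_j(\osc_jf_o(x))^2\le C_h\qquad\text{for every }x.
\end{equation}
Hence the set $\cL_o=\{j:\E[(\osc_jf_o(X))^2\mid T,K,X]\ge d^{-2t}\}$ has at most $C_hd^{2t}=n^{o(1)}$ elements.

For $1\le r<2t$, define a measure of total mass at most $2^r$ by
\[
\mathfrak m_r[g]=\frac1{nd^r}\,\E\sum_{o\ 2t\text{-good}}\ \sum_{j\in B\setminus B',\ |j|=r}g(o,j),
\]
and take $g(o,j)=d^{r/2}\osc_jf_o(X)$. By \eqref{eq:bessel}, $\mathfrak m_r[g^2]\le C_h$. Since $\tilde Y_{B'}$ is independent of $G$ given $(T,K,X)$, we have $\mathfrak m_r[g^21\{j\notin\cL_o\}]\le2^r/d$. For $j\in B\setminus B'$, the path from $o$ to $j$ lies in $G^\circ$ and uses an edge outside $K$. So Lemma~\ref{lem:K}(b) gives $\mathfrak m_r[1\{j\in\cL_o\}]\to0$. By H\"older's inequality, $\mathfrak m_r[g^{4/3}]\to0$.

By (T1), if $o$ is $2t$-good then the law of $X_B$ given $\cH_o$ has density $1+o(1)$ with respect to a tree measure on $B$. Its node weights absorb the boundary labels and $\tilde Y_{B'}$. Applying Lemma~\ref{lem:cov} to each coordinate, we find that the average over $o$ of the last term in \eqref{eq:split} is at most $C_t\sum_r\mathfrak m_r[g^{4/3}]^{3/4}+o(1)=o(1)$.

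\emph{Step 2: the local problem.} Condition on $(G,K,X_{B^c})$ with $o$ being $2t$-good, and let $\pi_j^o$ be the marginals of the tree measure in (T1). Apply Lemma~\ref{lem:clt} with the observations $\tilde Y_{B'}$. A node $l\notin B'$ has no observation in its subtree, so $Q_l=0$. The parent of $j$ contributes $O(1/d)$ to $S_j^*$. Assumption~\ref{as:weak} thus gives, for $j\in B'$ with $|j|<t$,
\[
\|S_j-S_j^*\|\le\frac1d\sum_{l\in B'\text{ child of }j}\big(\gamma\|S_l-S_l^*\|+C\|\pi_l^o-p\|_1\big)+o(1).
\]
Iterating, and using Lemma~\ref{lem:clt} once more at the root, we see that the conditional MMSE matrix of $X_o$ differs from $U_o$ by at most
\[
C\gamma^t+C\sum_{r=0}^t\gamma^rd^{-r}\sum_{l\in B',\,|l|=r}\|\pi_l^o-p\|_1+o(1).
\]
If $|l|\le t$ then $B_t(l)\subset B$. By Jensen's inequality, the mean of $\|\pi_l^o-p\|_1$ given $G$ is at most $o(1)$ plus that of $\|\P(X_l\in\cdot\mid G,X_{B_t(l)^c})-p\|_1$. Each $l$ occurs at depth $r$ for at most $(d')^r$ roots. Lemma~\ref{lem:nonrec} with $\alpha=0$ now shows that the expected error, averaged over $o$, is at most $C\gamma^{t/2}+o(1)$. Letting $t\to\infty$ after $n\to\infty$ proves \eqref{eq:mmselb}.

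\emph{Step 3: integration.} Define
\[
\Phi(h)=\sum_i\cI_0(hI+S_i^*)+\frac1{2d}\sum_{ij\in K}\tr(RU_iRU_j).
\]
Since $\dot S_i^*=-\frac1d\sum_{j:ij\in K}R\dot U_jR$, the terms that contain $\dot U$ cancel, and $\Phi'(h)=\frac12\sum_i\tr U_i$ almost everywhere. Also, $\Phi(0)=\frac{|K|}{2d}\tr(R^2)$ and $\Phi(h)\ge n\cI_0(hI)$. Integrating \eqref{eq:mmselb} over $[0,h]$, with the I-MMSE relation and bounded convergence, gives
\[
H(X\mid T,K)\ge I(X;\tilde Y\mid T,K)\ge n\cI_0(hI)-\frac{\E|K|}{2d}\tr(R^2)-o(n).
\]
Finally, $\cI_0(hI)\to H(X_1)$ as $h\to\infty$.
\end{proof}

\subsection{Information extracted from one edge}

Give each edge of $K$ an independent uniform time in $[0,1]$. Let $K_s$ be the set of edges with time at most $s$. Suppressing $s$ from the notation, put
\[
\cP=(W,K_s),\qquad F=K\setminus K_s,\qquad\bar F=\E[F\mid\cP],\qquad u_e=\theta_e-\E[\theta_e\mid\cP].
\]
Both $F$ and $\bar F$ have entries in $[0,1]$ and row sums at most $2d$.

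\begin{lemma}\label{lem:edge}
Uniformly for $s$ in compact subsets of $(0,1)$,
\begin{align}
\E\|\bar F/(1-s)-\rho W\|_\square&=o(nd),\label{eq:cut}\\
\frac1{1-s}\,\E\sum_{e\in F}\log(1+\eps u_e)&=\frac{\E|K|}{2d}\tr(R^2)+o(n).\label{eq:test}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: $F$ is close to $\bar F$ on cuts.} Let $N=K-K_s/s$, and define $\|N\|_*=\max_{U\ne\emptyset,U'}|N(U,U')|/\sqrt{|U|}$. Given $K$, the variable $N(U,U')$ is a sum of at most $2d|U|$ independent centered terms, each bounded by $2/s$. Hoeffding's inequality and a union bound over $4^n$ pairs of sets give $\E\|N\|_*^2\le C_snd$. Since $F-\bar F=N-\E[N\mid\cP]$, Jensen's inequality gives
\begin{equation}\label{eq:star}
\E\|F-\bar F\|_*^2\le C_snd.
\end{equation}
Also, $F/(1-s)-K=sN/(1-s)$ has expected cut norm at most $C_sn\sqrt d$. Together with Lemma~\ref{lem:K}(a) and Jensen's inequality, this proves \eqref{eq:cut}.

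\emph{Step 2: individual edges of $F$ cannot be predicted.} The set $\mathcal B=\{e:\bar F_e>n^{-1/2}\}$ is determined by $(W,K_s)$, is disjoint from $K_s$, and has at most $n^{3/2}d$ elements. Fix $\eta>0$ and let $m=\lceil\eta nd\rceil$. A union bound over the values of $W$, the values of $K_s$, and the subsets of $\mathcal B$ gives
\[
\P(|G\cap\mathcal B|\ge m)\le e^{nd}(1+2\rho)^{\binom n2}\Big(\frac{2e\rho n^{3/2}d}{m}\Big)^m\le e^{2nd}\,n^{-(1/2-o(1))m}\to0.
\]
Therefore
\begin{equation}\label{eq:frob}
\E\sum_e\bar F_e^2\le n^{-1/2}nd+\E|F\cap\mathcal B|=o(nd).
\end{equation}

\emph{Step 3: correlations along edges.} Let $\Gamma$ be as in Lemma~\ref{lem:nonrec}, and let $\langle\cdot\rangle$ be the posterior expectation given $(G,\Gamma,X_\Gamma)$. Conditioning also on $(K,K_s)$ does not change this posterior. Under it, let $b_i$ be the mean of $X_i$, and let $\chi_i$ be the $\ell^1$ distance from the law of $X_i$ to $p$. For $e=ij$, let $\omega_e$ be the $\ell^1$ distance from the law of $(X_i,X_j)$ to the product of its marginals.

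We use the pinning argument of \cite{Mon}. With the set of revealed nodes included in the conditioning,
\[
-\frac{\dd}{\dd\alpha}H(X_i\mid G,X_{\Gamma\setminus\{i\}})=\sum_{j\ne i}I(X_i;X_j\mid G,X_{\Gamma\setminus\{i,j\}}).
\]
Fix $\alpha_0\in(0,1)$. Integrating over $[0,\alpha_0]$ and using Pinsker's inequality, we find $\alpha\le\alpha_0$ such that
\begin{equation}\label{eq:pin}
\E\sum_e\omega_e^2\le Cn/\alpha_0,\qquad\bar\chi:=\frac1n\sum_i\E\chi_i\le C\sqrt{\alpha_0}+o(1).
\end{equation}
The second bound follows from Lemma~\ref{lem:nonrec} and Jensen's inequality.

Write $\langle\theta_e\rangle=b_i^TRb_j+\kappa_e$, so that $|\kappa_e|\le C\omega_e$. If $e\in G$, then by \eqref{eq:lik} the posterior is obtained from the posterior for the graph $G\setminus e$ by reweighting with $1+\eps\theta_e+O(\eps^2)$. Reweighting a product law with marginal covariances $\Sigma_i,\Sigma_j$ in this way produces the cross-covariance $\eps\Sigma_iR\Sigma_j+O(\eps^2)$. Let $\omega_e^-$ be the value of $\omega_e$ for the graph $G\setminus e$. It follows that
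\[
|\kappa_e-\eps\tr(R^2)|\le C\big(\eps(\chi_i+\chi_j)+\eps^2+\omega_e^-\big),\qquad e\in G.
\]
Given $X$ and the other entries of $G$, the odds of $e\in G$ are at most $3\rho$. Hence $\E\sum_{e\in G}\omega_e^-\le3\rho\,\E\sum_e\omega_e\le Cd\sqrt{n/\alpha_0}$, which is $o(n\sqrt d)$. Thus
\begin{equation}\label{eq:kappa}
\E\sum_{e\in F}\kappa_e=\eps\tr(R^2)\,\E|F|+O(\bar\chi n\sqrt d)+o(n\sqrt d).
\end{equation}

\emph{Step 4: expansion of the logarithm.} The linear term is
\[
\E\sum_{e\in F}u_e=\E\sum_e(F_e-\bar F_e)\langle\theta_e\rangle=\E\sum_{e\in F}\kappa_e-\E\sum_e\bar F_e\kappa_e+\E\sum_{e=ij}(F_e-\bar F_e)\,b_i^TRb_j.
\]
The second sum on the right is $o(n\sqrt d)$, by \eqref{eq:frob}, \eqref{eq:pin} and Cauchy--Schwarz. For $x,y\in[0,1]^n$ and any matrix $N$, a decomposition into level sets gives $|x^TNy|\le\|N\|_*(\sum_ix_i)^{1/2}$. Since $|b_i|\le C\chi_i$, \eqref{eq:star} bounds the third sum by $C_sn\sqrt{d\bar\chi}$.

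For the quadratic term, note that $|\langle\theta_e\rangle|+|\langle\theta_e^2\rangle-\tr(R^2)|\le C(\chi_i+\chi_j+\omega_e)$. Note also that $\E\sum_{e\in F}|\E[\theta_e\mid\cP]|\le\E\sum_e\bar F_e|\langle\theta_e\rangle|$. With \eqref{eq:pin}, these give
\[
\E\sum_{e\in F}u_e^2=\tr(R^2)\,\E|F|+O(\bar\chi nd)+o(nd).
\]
Now use $\log(1+\eps u)=\eps u-\eps^2u^2/2+O(\eps^3)$, \eqref{eq:kappa}, and $\E|F|=(1-s)\E|K|$. The two sides of \eqref{eq:test} differ by at most $C_sn\sqrt{\bar\chi}+o(n)$. Letting $\alpha_0\to0$ completes the proof.
\end{proof}

\subsection{Interpolation}

For a family of random variables $g=(g_e)$, write $\nu_s[g]=\frac1{1-s}\E\sum_e\bar F_eg_e$. This measure has total mass $\E|K|\le nd$. Define
\[
a_e=\P(e\in F\mid\cP,X)/\bar F_e,\qquad c_e=1+\eps u_e,\qquad\Delta(s)=\nu_s[a\log(a/c)],
\]
with $a_e=1$ when $\bar F_e=0$. Both $a_e$ and $c_e$ have conditional mean one given $\cP$. So $\Delta(s)$ is a relative entropy between measures of equal mass, and $\Delta(s)\ge0$.

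Let $V'$ be conditionally independent of $K$ and its edge times given $(X,W)$. Let $a',c',\theta'$ be the conditional expectations of $a,c,\theta$ given $(\cP,V')$. Between times $s$ and $s+\delta$, each edge of $F$ appears with probability $\delta/(1-s)$, and $K_s$ is a random thinning of $K_{s+\delta}$. Expanding the information in this increment to first order in $\delta$, at fixed $n$, gives
\begin{equation}\label{eq:rate}
J_{V'}(s):=-\frac{\dd}{\dd s}H(X\mid W,K_s,V')=\nu_s[a\log(a/a')]\le\nu_s[a\log a]=:J(s).
\end{equation}
We have $J(s)=\Delta(s)+\nu_s[a\log c]$, and the last term is the left side of \eqref{eq:test}. By the chain rule,
\[
I(X;T,K)=I(X;W)+\int_0^1J(s)\,\dd s+I(X;T\mid K).
\]
Lemmas~\ref{lem:upper} and~\ref{lem:edge} now give, for every fixed $\eta\in(0,1/2)$,
\begin{equation}\label{eq:tight}
I(X;W)+I(X;T\mid K)+\int_\eta^{1-\eta}\Delta(s)\,\dd s+\int_{[0,\eta]\cup[1-\eta,1]}J(s)\,\dd s\le C\eta n+o(n).
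\end{equation}
All four terms are nonnegative. In particular, $I(X;W)=o(n)$ and $I(X;T\mid K)=o(n)$.

Next, decompose \eqref{eq:rate} as
\[
J_{V'}(s)=\big(\Delta(s)-\nu_s[a'\log(a'/c')]\big)+\nu_s[(a-c)\log(c/c')]+\nu_s[c\log(c/c')].
\]
The first term lies in $[0,\Delta(s)]$ by data processing. By Pinsker's inequality, the second is at most $C\eps\,\nu_s[|a-c|]\le C\sqrt{n\Delta(s)}$ in absolute value. The third equals $\frac{\eps^2}{2}\nu_s[(\theta-\theta')^2]+O(\eps n)$.

Let $X'$ be an independent sample from the posterior given $(\cP,V')$. Then $\Var(\theta_e\mid\cP,V')$ is the conditional mean of $\frac12(\theta_e(X)-\theta_e(X'))^2$. As a function of $e$, this quantity is bounded and is constant on the blocks of a partition of the nodes into $k^2$ classes. So \eqref{eq:cut} lets us replace $\bar F/(1-s)$ by $\rho W$. We obtain, uniformly in $V'$ and in $s\in[\eta,1-\eta]$,
\begin{equation}\label{eq:match}
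\Big|J_{V'}(s)-\frac1{2n}\E\sum_eW_e\Var(\theta_e\mid\cP,V')\Big|\le\Delta(s)+C\sqrt{n\Delta(s)}+o(n).
\end{equation}

Finally, let $V$ be as in the theorem, and consider
\[
\varphi(s)=H(X\mid W,K_s,Z^{(1-s)W},V).
\]
Then $\varphi(0)=H(X\mid W,Z^W,V)$ and $\varphi(1)=H(X\mid K,V)$. By \eqref{eq:rate} and the I-MMSE relation, $|\varphi'(s)|$ is the left side of \eqref{eq:match} with $V'=(Z^{(1-s)W},V)$. For every $s$ it is also at most $J(s)+Cn$. Integrating and using \eqref{eq:tight} gives $|\varphi(1)-\varphi(0)|\le Cn\sqrt\eta+o(n)$, uniformly in $V$. Since $\eta$ is arbitrary and $I(X;T\mid K,V)\le I(X;T\mid K)=o(n)$, this proves \eqref{eq:equiv}. \qed

\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:two}}

\subsection{Sampled networks}

The first lemma is the channel universality argument of \cite{DAM,RMV}, with a sampling profile.

\begin{lemma}\label{lem:univ}
Suppose that $d\to\infty$ and $n-d\to\infty$, and let $W$ be deterministic. Let $G^W$ disclose each entry $G_e$ independently with probability $W_e$. Then $I(X;G^W,V)=I(X;Z^W,V)+o(n)$, uniformly over $V$ that are conditionally independent of $(G^W,Z^W)$ given $X$.
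\end{lemma}

\begin{proof}
Put $\sigma^2=d(1-d/n)$, which tends to infinity. Let $O$ be any observation that is conditionally independent of the entry $e$ given $X$. A Taylor expansion of the Bernoulli relative entropy gives
\begin{equation}\label{eq:entry}
I(X;G^W_e\mid O)=\frac{W_e}{2n}\E\Var(\theta_e\mid O)+O\Big(\frac1{n\sigma}\Big).
\end{equation}
By the I-MMSE relation, the same expansion holds for $Z_e^W$. Replace the entries one at a time.
\end{proof}

For a tuple $W$ of deterministic $n\times n$ matrices, let $\cI_{n,W}(S)=\frac1nI(X;Y,\tilde Y,Z^{W_1},\dots,Z^{W_L})$, where $Z^{W_\ell}$ uses $R_\ell$. A step profile is identified with the matrices $W_\ell(i/n,j/n)$.

\begin{lemma}\label{lem:limit}
(a) For each step profile $W$, $\cI_{n,W}(S)\to\cI_W(S)$.

(b) For all tuples of matrices, $|\cI_{n,W}(S)-\cI_{n,W'}(S)|\le Cn^{-2}\sum_\ell\|W_\ell-W'_\ell\|_\square+C/n$.
\end{lemma}

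\begin{proof}
(a) We use \cite[Theorem~1.1]{CMX}. It concerns a matrix $\mathbf X$ with $n$ rows and bounded entries, observed through $\sqrt{2t/n}\,\mathbf X^{\otimes2}\mathbf A$ and $\mathbf X\sqrt{2h}$ in standard Gaussian noise. Suppose that the mean free energy at $t=0$ converges to a $C^1$ function $\psi$, and that the free energy concentrates in $L^2$, locally uniformly in $(t,h)$. Then the mean free energy converges to
\[
\sup_{q\succeq0}\inf_{h'\succeq0}\big\{q\cdot(h-h')+\psi(h')+t\,(\mathbf A\mathbf A^T)\cdot q^{\otimes2}\big\}.
\]
Take row $i$ of $\mathbf X$ to be $\mathbf e_{b(i)}\otimes X_i$, where $b(i)$ is the interval that contains $i/n$. Use one column of $\mathbf A$ for each network and each ordered pair of intervals, with half of the signal-to-noise ratio assigned to each order. The observations with $i=j$ carry $O(1)$ information.

Condition on $Y$, whose empirical law converges in each interval. The rows are then independent and bounded. So $\psi$ is a finite average of smooth single-letter functions, and concentration follows from the Efron--Stein and Gaussian Poincar\'e inequalities, as in the i.i.d.\ case discussed in \cite{CMX}. Both $\psi$ and the last term depend only on diagonal blocks, so $q$ and $h'$ may be taken block diagonal.

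The mutual information per node is $I(X_1;Y_1)+\frac12\tr S+\frac14\sum_\ell\tr(R_\ell^2)\iint W_\ell$ minus the mean free energy, up to $o(1)$. Write the blocks of $2h'$ as $\Sigma$, and the blocks of $q$ as $Q$ times the interval lengths. Then $\psi=I(X_1;Y_1)+\int[\frac12\tr\Sigma-\cI(\Sigma)]$, and the limit becomes $\inf_Q\sup_\Sigma\cF_W$.

(b) Differentiate along the segment from $W$ to $W'$ with the I-MMSE relation. Bound the derivative by the cut norm, as in the derivation of \eqref{eq:match}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

For an observation $O$ that is independent of the Gaussian covariate noise given $X$, let $i_O(S)=\frac1nI(X;O,Y,\tilde Y)$ and $m_O(S)=\tr(A\MMSE(X\mid O,Y,\tilde Y))$. The I-MMSE relation and concavity give, for $h>0$,
\begin{equation}\label{eq:secant}
\tfrac h2\,m_O(S+hA)\le i_O(S+hA)-i_O(S)\le\tfrac h2\,m_O(S).
\end{equation}

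\emph{Achievability.} Fix $W\in\cW(\beta)$, $\eta\in(0,1)$, and $h>0$ with $S\succeq hA$. Using shared randomness, encoder $\ell$ selects each pair with the probability given by $(1-\eta)W_\ell$, and it sends the edges among the selected pairs. With high probability there are at most $(1-\eta/2)\beta_\ell nd_\ell/2$ of them. Each costs $(1+o(1))\log n$ nats, so the rate constraint is met. An overflow is reported by a special symbol, which changes the error by $o(1)$. The shared randomness can then be fixed at its best value. By Lemmas~\ref{lem:univ} and~\ref{lem:limit} and by \eqref{eq:secant},
\[
\limsup_{n\to\infty}D_n(\beta,S)\le\frac2h\big[\cI_{(1-\eta)W}(S)-\cI_{(1-\eta)W}(S-hA)\big].
\]
Let $\eta\to0$, use the concavity of $\cI_W$, and minimize over $W$. The resulting bound is $\cD(\beta,S-hA)$, which proves \eqref{eq:ach}.

\emph{Converse.} Take optimal messages along a subsequence that attains the $\liminf$. Apply Theorem~\ref{thm:structure} to each compressed network in turn, with independent randomness, letting $V$ consist of the covariates and the current data from the other networks. Apply Lemma~\ref{lem:univ} with $W_\ell\equiv1$ to the remaining networks. Let $O$ consist of all the $T_\ell$ and $K_\ell$. For each fixed $S$ we get
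\[
n\,i_O(S)=I(X;W,Z^{W_1},\dots,Z^{W_L},Y,\tilde Y)+o(n).
\]
The $W_\ell$ are independent given $X$, so $I(X;W)\le\sum_\ell I(X;W_\ell)=o(n)$.

We now remove the dependence between $X$ and $W$. Marton's inequality \cite{Marton} states that a law at relative entropy $\delta$ from a product law on $n$ coordinates can be coupled to it with at most $\sqrt{n\delta/2}$ expected disagreements. Applied conditionally on $W$, it gives i.i.d.\ labels $X^*$ that are independent of $W$ and differ from $X$ on a set $U$ with $\E|U|=o(n)$. The triple $(U,X_U,X_U^*)$ has entropy $o(n)$, and given this triple $X$ and $X^*$ determine each other. Generate the Gaussian data and the covariates for $X$ and $X^*$ with the same noise. The entries that do not involve $U$ coincide. Given the triple, the other entries carry at most $C\E|U|$ nats. So the two conditional entropies of the labels differ by $o(n)$, and
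\[
i_O(S)=\E\,\cI_{n,W}(S)+o(1).
\]

Fix $\eta>0$. By the weak regularity lemma \cite{FK} and compactness, there is a finite subset of $\cW(\beta)$ with the following property. For large $n$, every possible value of $W$ is within $\eta n^2$ of a member in cut norm, after a permutation of the nodes. Lemma~\ref{lem:limit} and concavity then give
\[
i_O(S+hA)-i_O(S)\ge\tfrac h2\,\cD(\beta,S+hA)-C\eta-o(1).
\]
Since $O$ contains the messages, $D_n(\beta,S)\ge m_O(S)$. Use \eqref{eq:secant}, let $\eta\to0$, and then let $h\to0$. This proves \eqref{eq:conv}.

The two bounds agree at every continuity point of the monotone function $h\mapsto\cD(\beta,S_0+hA)$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

Take $A=1$. For a profile $W$, put $\Lambda=\sum_\ell R_\ell^2W_\ell$ and $c_W=\frac14\iint\Lambda$. By \eqref{eq:dM}, $-1\le M_0'\le0$ and $M_0'(0)=-1$. Hence $\cI(h)\ge h/2-h^2/4$ for all $h$, and $\cI(h)=h/2-h^2/4+o(h^2)$ as $h\to0$.

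Suppose that $\Lambda^*<1$. Choosing $Q=0$ gives $\cI_W(h)\le c_W+h/2$. Choosing $\Sigma=Q$ gives
\[
\cI_W(h)\ge c_W+\frac h2+\inf_Q\Big\{\frac{1-\Lambda^*}{4}\int Q^2-\frac h2\int Q\Big\}=c_W+\frac h2-\frac{h^2}{4(1-\Lambda^*)}.
\]
Comparing the values at $h$ and $2h$ gives $\cD(\beta,h)\ge1-2h/(1-\Lambda^*)$.

Now suppose that an estimator has overlap $q=\frac1n\sum_iX_i\hat X_i$ with $\E q^2\ge c>0$ along a subsequence. With a Gaussian covariate of any strength $h>0$, the statistic $\hat q=\frac1{n\sqrt h}\sum_i\tilde Y_i\hat X_i$ satisfies $\E(\hat q-q)^2\to0$. So $\hat q\hat X$ has mean-squared error at most $1-c+o(1)$. For small $h$ this contradicts \eqref{eq:conv}.

Suppose next that $\Lambda^*>1$. After scaling slightly, we can choose $W$ with $\|\Lambda\|_{\rm op}>1$ whose sampled networks $O$ meet the rate constraints with high probability. Let $\phi\ge0$ be a unit-norm leading eigenfunction of $\Lambda$. By the concavity of $\cI$ and its expansion at zero, $\sup_{\Sigma\ge0}\{\cI(\Sigma)-\frac12\Sigma(1-q)\}=q^2/4+o(q^2)$ as $q\downarrow0$. Taking $Q=\eta\phi$ with small $\eta$ gives
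\[
\cI_W(0)\le c_W+\frac{\eta^2}{4}(1-\|\Lambda\|_{\rm op})+o(\eta^2)<c_W.
\]
On the other hand, the chain rule and \eqref{eq:entry} give
\[
n\cI_W(0)+o(n)=I(X;O)\ge\frac1{2n}\sum_{i<j}\Lambda(i/n,j/n)\Big(1-\E\big[\E[X_iX_j\mid O]^2\big]\Big)-o(n).
\]
Thus $n^{-2}\sum_{i,j}\E[\E[X_iX_j\mid O]^2]$ stays bounded away from zero. This quantity equals $\E q^2$ when $\hat X$ is a posterior sample. Fixing the randomness at its best value shows that weak recovery is possible.

Finally, let all rates equal $\beta\le1$. Then $\|W_\ell\|_{\rm op}\le(\iint W_\ell^2)^{1/2}\le\sqrt\beta$, and the triangle inequality gives $\Lambda^*\le\sqrt\beta\sum_\ell R_\ell^2$. Equality holds when every $W_\ell$ is the indicator of $[0,\sqrt\beta]^2$. \qed

\end{document}
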